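\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ind}[1]{\bm{1}_{\{#1\}}}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\F}{\mathcal F}
\newcommand{\fisher}{\mathcal I_n}

\title{Parameter estimation of two-colored urn models:\\ a short proof by rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Goff and Soulier proved that minimum contrast estimators of the parameter of a two-colored
urn, observed along independent paths of fixed length, are consistent and asymptotically normal.
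Their theorem covers maximum likelihood and weighted least squares. We give a short and
self-contained proof, which consists in passing to the limit twice in the inequality that defines
the estimator. The first passage gives consistency. Before the second one, we divide the errors by
their own size. They are then bounded by construction, and each limit point solves a linear least
squares problem. This gives the Gaussian limit with no likelihood equation, no uniform law of
large numbers and no preliminary rate of convergence. The choice function need only be continuous
and differentiable at the true parameter, and the same lines treat a parameter lying on the
boundary of a convex set.
\end{abstract}

\section{Introduction}

In the urn of \citet{Polya}, each draw of a color makes that color more likely to be drawn again.
Many other reinforcement rules are used in applications. They can be described by a choice
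function $f$: after $i$ red and $l$ black draws, the next ball is red with probability
$f(\theta,i,l)$, where $\theta\in\R^d$ is unknown. A well known example is the rule of
\citet{Deneubourg} for ants choosing between two branches.

\citet{LGS} estimate $\theta$ from $N$ independent paths of a fixed length $n$. Their main result
(Theorem~13 there) is the consistency and asymptotic normality, as $N\to\infty$, of the estimators
which minimize a contrast between the empirical and the theoretical transition probabilities. They
deduce the same properties for the maximum likelihood estimator (MLE) and the weighted least
squares estimator (WLSE). Our purpose is to prove these results, with their limiting covariances,
more simply.

We know of two families of proofs for theorems of this kind. The first one starts from the
vanishing of the gradient of the contrast, in the tradition of \citet{Cramer}. Le Goff and Soulier
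expand this gradient, use the locally uniform convergence of the Hessian, invert it and apply the
delta-method. For multinomial likelihoods, \citet{Cox} uses the implicit function theorem instead.
When the contrast is quadratic, as for the WLSE, there is a short variant without second
derivatives, which still needs a Jacobian that is continuous near the true parameter
\citep[see][Section~3]{NM}.

The second family works with the values of the contrast. \citet{Birch}, for the multinomial MLE,
and \citet{PP}, for minimum distance estimators, approximate the contrast, bound the remainder and
compare the estimator with the explicit minimizer of the approximation. They need a derivative at
the true parameter only. One may also rescale the parameter by $\sqrt N$ and apply an argmax
theorem, after proving separately that the rescaled estimator is tight
\citep[see][Sections~5.8 and~5.9]{vdV}.

Our proof is closest to this second family. Let $u_N$ be the error of the estimator and $e_N$ the
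error of the empirical transition probabilities. In place of $N^{-1/2}$, we take as unit of length
\[
r_N=|u_N|+|e_N| \;.
\]
The pair $(u_N,e_N)/r_N$ is bounded, so there is no tightness to prove. We can fix the outcome of
the experiments and take ordinary limits along subsequences, so no argmax theorem and no uniform
bound on a remainder are needed either. In the limit the model is linear and the contrast is
quadratic. The rate of convergence comes out at the end, together with the limiting law.

The tools themselves are old. Dividing a vanishing sequence by its norm and extracting a limit
direction is a standard device in optimization \citep[see][]{BS}. Our consistency argument is the
usual compactness one. The reduction of asymptotic normality to a deterministic expansion in the
observed frequencies is found in \citet{Birch}, and the limit theorem for $e_N$ goes back to
\citet{AG}. What we contribute is the use of the scale $r_N$ to replace the analytic part of the
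proof by a repetition of the consistency argument.

Section~\ref{sec:estimation} sets up the model and states the results for the MLE and the WLSE.
Section~\ref{sec:ants} specializes them to the ant model, and Section~\ref{sec:conclusion} reviews
what the argument uses. All proofs are gathered in Section~\ref{sec:proofs}; the general theorem
is stated and proved in Section~\ref{sec:MCE}.

\section{Parameter estimation}
\label{sec:estimation}

Fix $n\ge1$ and let $S=\{(i,k-i):0\le i\le k\le n-1\}$ be the finite set of states from which a
draw can be made. Let $\Theta\subset\R^d$ and $f:\Theta\times S\to(0,1)$. Functions on $S$ are
viewed as column vectors of $\R^S$; thus $f(\theta)=(f(\theta,s))_{s\in S}$. The true parameter is
$\theta_0\in\Theta$, and $f_0=f(\theta_0)$. We write $A'$ for the transpose of $A$ and $|\cdot|$
for the Euclidean norm. For a positive definite matrix $V$, we set $\|x\|_V^2=x'Vx$.

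A path is a sequence $X_1,\dots,X_n$ with values in $\{0,1\}$, where $1$ stands for red, such that
\begin{equation}
\label{eq:model}
\pr(X_{k+1}=1\mid\F_k)=f_0(Z_k,k-Z_k)\;,\qquad 0\le k\le n-1\;.
\end{equation}
Here $Z_k=X_1+\dots+X_k$, $Z_0=0$ and $\F_k=\sigma(X_1,\dots,X_k)$. The data are $N$ independent
paths, indexed by a superscript $j$.

\begin{hyp}
\label{hyp:model}
\leavevmode
\begin{itemize}
\item[(i)] (Regularity) $\Theta$ is compact and $\theta\mapsto f(\theta)$ is continuous.
\item[(ii)] (Identifiability) $f(\theta)=f_0$ only if $\theta=\theta_0$.
\item[(iii)] (Rank) There is a matrix $D$ of rank $d$ such that
$f(\theta)=f_0+D(\theta-\theta_0)+o(|\theta-\theta_0|)$ as $\theta\to\theta_0$ in $\Theta$.
\end{itemize}
\end{hyp}

This is weaker than Assumption~1 of \citet{LGS}, where $f$ is twice continuously differentiable
and one-to-one on $\Theta$. Their third condition is the linear independence of the columns of the
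Jacobian matrix $D$.

For $s=(i,k-i)$, let $a(s)=\pr(Z_k=i)$. This number is positive, because $0<f_0<1$ gives every
sequence of colors a positive probability. Define
\begin{equation}
\label{eq:gamma}
\Gamma=\mathrm{diag}\Big(\frac{f_0(s)\{1-f_0(s)\}}{a(s)}\Big)_{s\in S}\;,\qquad
\fisher(\theta_0)=D'\Gamma^{-1}D\;.
\end{equation}
The second matrix is the Fisher information of one path. The empirical counterparts of $a$
and~$f_0$ are, with $0/0=0$,
\[
a_N(s)=\frac1N\sum_{j=1}^N\ind{Z_k^j=i}\;,\qquad
p_N(s)=\frac1{Na_N(s)}\sum_{j=1}^N\ind{Z_k^j=i}X_{k+1}^j\;.
\]
Below, the estimator attached to a criterion is any sequence of $\Theta$-valued random variables
which, almost surely, optimizes that criterion over $\Theta$ for all large $N$. The optimum need
not be unique.

\subsection{Maximum likelihood estimation (MLE)}

From the state $s$, the sample contains $Na_N(s)$ draws, of which a proportion $p_N(s)$ are red.
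The MLE $\hat\theta_N$ therefore maximizes
\[
L_N(\theta)=N\sum_{s\in S}a_N(s)\big[p_N(s)\log f(\theta,s)
+\{1-p_N(s)\}\log\{1-f(\theta,s)\}\big]\;.
\]

\begin{theorem}[\citealp{LGS}, Theorem~2]
\label{theo:mle}
Under Assumption~\ref{hyp:model}-(i) and~(ii), $\hat\theta_N\to\theta_0$ almost surely. If in
addition (iii) holds and $\theta_0$ is interior to $\Theta$, then the law of
$\sqrt N(\hat\theta_N-\theta_0)$ tends to $\mathcal N(0,\fisher^{-1}(\theta_0))$.
\end{theorem}

\subsection{Weighted least squares estimation (WLSE)}

Given random weights $w_N(s)$, the WLSE $\hat\theta_N^W$ minimizes
\[
W_N(\theta)=\sum_{s\in S}w_N(s)\{p_N(s)-f(\theta,s)\}^2\;.
\]

\begin{theorem}[\citealp{LGS}, Theorem~3]
\label{theo:wlse}
Suppose that each $w_N(s)$ tends almost surely to a constant $w_0(s)>0$. Under
Assumption~\ref{hyp:model}-(i) and~(ii), $\hat\theta_N^W\to\theta_0$ almost surely. If in addition
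(iii) holds and $\theta_0$ is interior to $\Theta$, then the law of
$\sqrt N(\hat\theta_N^W-\theta_0)$ tends to $\mathcal N(0,\Sigma)$, with $\Sigma$ positive
definite. The weights $w_N=a_N/\{p_N(1-p_N)\}$ satisfy the hypothesis and give
$\Sigma=\fisher^{-1}(\theta_0)$.
\end{theorem}

The last inverse is missing from the original statement, but appears in its proof. We derive both
theorems in Section~\ref{sec:deduction}.

\subsection{Generalization}
\label{sec:generalization}

Since we never set a gradient equal to zero, $\theta_0$ may lie on the boundary. Suppose that
$\Theta$ is convex. Let $T$ be the closure of the convex cone
$T_0=\{\lambda(\theta-\theta_0):\lambda\ge0,\ \theta\in\Theta\}$, and set
\[
\Pi(e)=\arg\min_{t\in T}\|e-Dt\|_V\;,\qquad e\in\R^S\;,
\]
where $V=\Gamma^{-1}$ for the MLE and $V=2\,\mathrm{diag}(w_0)$ for the WLSE.

\begin{proposition}
\label{prop:boundary}
Let $\Theta$ be convex, let Assumption~\ref{hyp:model} hold and let the weights be as in
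Theorem~\ref{theo:wlse}. For either estimator, $\sqrt N$ times the estimation error converges in
law to $\Pi(\Lambda)$, where $\Lambda$ has law $\mathcal N(0,\Gamma)$.
\end{proposition}

Limits of this form are classical \citep[see][]{Chernoff,Geyer}. Section~\ref{sec:proof-boundary}
shows that here they require no further idea.

\section{Application to an ethological problem}
\label{sec:ants}

In the model of \citet{Deneubourg}, the two colors are the two branches of a fork, the parameter
is $\theta=(\alpha,c)\in(0,\infty)^2$, and
\begin{equation}
\label{eq:ants}
f(\theta,i,l)=\frac{(c+i)^\alpha}{(c+i)^\alpha+(c+l)^\alpha}\;.
\end{equation}

\begin{corollary}
\label{cor:ants}
Let $n\ge3$ and let $\Theta\subset(0,\infty)^2$ be a compact set containing $\theta_0$. The choice
function~\eqref{eq:ants} satisfies Assumption~\ref{hyp:model}. Hence the estimators of
Theorems~\ref{theo:mle} and~\ref{theo:wlse} are strongly consistent, and they have the stated
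Gaussian limits when $\theta_0$ is interior to~$\Theta$.
\end{corollary}

This recovers Corollaries~6 and~7 of \citet{LGS}, in whose statements two necessary conditions are
left implicit. If $n\le2$, then $f(\theta)$ is determined by the single number $f(\theta,1,0)$, so
$D$ has rank at most one. If $\theta_0$ is on the boundary of a convex $\Theta$, then the limit in
Proposition~\ref{prop:boundary} is confined to a half-plane. The corollary is checked in
Section~\ref{sec:proof-ants}.

\section{Concluding remarks}
\label{sec:conclusion}

From probability, the proof takes the strong law of large numbers and the central limit theorem
for bounded i.i.d.\ vectors, and Slutsky's lemma. From analysis, it takes the Bolzano--Weierstrass
theorem, Taylor's formula in one real variable and the solution of a linear least squares problem.
The contrast is never differentiated with respect to $\theta$, and no random matrix is inverted.
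The law of $Z_k$ is not computed: the urn enters only through the orthogonality of martingale
increments, which also settles the covariance computation omitted from the proof of Lemma~9
of \citet{LGS}.

\section{Proofs}
\label{sec:proofs}

\subsection{A central limit theorem for the transition frequencies}

The next lemma is a case of the results of \citet{AG}. We prove it by the standard martingale
argument \citep[see][]{Billingsley}.

\begin{lemma}
\label{lem:clt}
Let $e_N=p_N-f_0$. Almost surely, $a_N\to a$ and $e_N\to0$. The law of $\sqrt N e_N$ tends to
$\mathcal N(0,\Gamma)$.
\end{lemma}

\begin{proof}
For $s=(i,k-i)$, let $\xi(s)=\ind{Z_k=i}\{X_{k+1}-f_0(s)\}$. By~\eqref{eq:model},
\[
\E[\xi(s)\mid\F_k]=0\;,\qquad \E[\xi(s)^2]=a(s)f_0(s)\{1-f_0(s)\}\;.
\]
Let $\tilde s\ne s$ be a state at time $\tilde k\le k$. If $\tilde k=k$, then
$\xi(s)\xi(\tilde s)=0$. If $\tilde k<k$, then $\xi(\tilde s)$ is $\F_k$-measurable. In both cases
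$\E[\xi(s)\xi(\tilde s)]=0$. Now
\[
a_N(s)\,e_N(s)=\frac1N\sum_{j=1}^N\xi^j(s)\;,
\]
where the vectors $\xi^j$ are independent copies of $\xi$. The strong law gives $a_N\to a>0$, and
then $e_N\to0$. The central limit theorem and Slutsky's lemma give the last claim.
\end{proof}

\subsection{The general result for minimum contrast estimators}
\label{sec:MCE}

Given a function $G:[0,1]\times(0,1)\to\R$ and random weights $w_N$, let $\hat\theta_N^\W$
minimize
\[
\W_N(\theta)=\sum_{s\in S}w_N(s)\,G\big(p_N(s),f(\theta,s)\big)\;.
\]
We write $\partial_2$ for differentiation in the second variable of $G$.

\begin{hyp}
\label{hyp:contrast}
The function $G$ is of class $C^2$ on $(0,1)^2$. For $p\ne q$ in $(0,1)$, we have
$G(p,q)>G(p,p)$, $\partial_2G(p,p)=0$ and $\partial_2^2G(p,p)>0$. Each $w_N(s)$ tends almost
surely to a constant $w_0(s)>0$.
\end{hyp}

These conditions are contained in Assumptions~11 and~12 of \citet{LGS}. Set
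\[
V=\mathrm{diag}\Big(w_0(s)\,\partial_2^2G\big(f_0(s),f_0(s)\big)\Big)_{s\in S}\;.
\]
When $D$ has rank $d$, the least squares problem $\min_{t\in\R^d}\|e-Dt\|_V$ has the unique
solution $t=Me$, where
\[
M=(D'VD)^{-1}D'V\;.
\]

\begin{theorem}
\label{theo:main}
Under Assumptions~\ref{hyp:model}-(i), \ref{hyp:model}-(ii) and~\ref{hyp:contrast},
$\hat\theta_N^\W\to\theta_0$ almost surely. If in addition Assumption~\ref{hyp:model}-(iii) holds
and $\theta_0$ is interior to $\Theta$, then almost surely
\begin{equation}
\label{eq:linear}
\hat\theta_N^\W-\theta_0=Me_N+o(|e_N|)\;,
\end{equation}
and the law of $\sqrt N(\hat\theta_N^\W-\theta_0)$ tends to $\mathcal N(0,\Sigma)$, where
$\Sigma=M\Gamma M'$ is positive definite.
\end{theorem}

\begin{proof}
Fix an outcome for which $p_N\to f_0$, $w_N\to w_0$ and, for all large $N$,
\begin{equation}
\label{eq:min}
\W_N(\hat\theta_N^\W)\le\W_N(\theta)\qquad\text{for all }\theta\in\Theta\;.
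\end{equation}
By Lemma~\ref{lem:clt}, almost every outcome has these properties.

\medskip\noindent\emph{First passage to the limit.}
Let $\theta_*$ be a limit point of $\hat\theta_N^\W$. Taking $\theta=\theta_0$ in~\eqref{eq:min}
and following a subsequence which tends to $\theta_*$, we get
\[
\sum_{s\in S}w_0(s)\,G\big(f_0(s),f(\theta_*,s)\big)
\le\sum_{s\in S}w_0(s)\,G\big(f_0(s),f_0(s)\big)\;.
\]
Since $G(p,q)>G(p,p)$ for $q\ne p$, this forces $f(\theta_*)=f_0$, that is, $\theta_*=\theta_0$.
As $\Theta$ is compact, $\hat\theta_N^\W\to\theta_0$.

\medskip\noindent\emph{Second passage to the limit.}
Let $u_N=\hat\theta_N^\W-\theta_0$ and $r_N=|u_N|+|e_N|$, so that $r_N\to0$. We discard the
indices with $r_N=0$, for which $u_N=Me_N=0$. Let $(u,e)$ be a limit point of the bounded sequence
$(u_N,e_N)/r_N$, and follow a subsequence which tends to it.

Suppose that $t_N\to t$ in $\R^d$. The point $\theta_N=\theta_0+r_Nt_N$ is in $\Theta$ for large
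$N$, and $\{p_N-f(\theta_N)\}/r_N\to e-Dt$ by the definition of $D$. Put
$m_N=\sum_sw_N(s)G(p_N(s),p_N(s))$. Since $\partial_2G(p,p)=0$, Taylor's formula provides numbers
$z_N(s)$ between $p_N(s)$ and $f(\theta_N,s)$, hence tending to $f_0(s)$, such that
\begin{align}
\frac{\W_N(\theta_N)-m_N}{r_N^2}
&=\frac12\sum_{s\in S}w_N(s)\,\partial_2^2G\big(p_N(s),z_N(s)\big)
\Big(\frac{p_N(s)-f(\theta_N,s)}{r_N}\Big)^2 \nonumber\\
&\longrightarrow\frac12\|e-Dt\|_V^2\;. \label{eq:zoom}
\end{align}
Now fix $t\in\R^d$ and take $\theta=\theta_0+r_Nt$ in~\eqref{eq:min}. Applying~\eqref{eq:zoom}
with $t_N=u_N/r_N$ on the left and with $t_N=t$ on the right, we get
\begin{equation}
\label{eq:ls}
\|e-Du\|_V\le\|e-Dt\|_V\;.
\end{equation}
As $t$ is arbitrary, $u=Me$. This holds for every limit point, so $u_N-Me_N=o(r_N)$.

\medskip\noindent\emph{Conclusion.}
We now have $r_N\le|Me_N|+|e_N|+o(r_N)$. Thus $r_N=O(|e_N|)$, and~\eqref{eq:linear} is proved. By
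Lemma~\ref{lem:clt}, $\sqrt N|e_N|$ is bounded in probability, so $\sqrt N$ times the remainder
in~\eqref{eq:linear} tends to zero in probability. The same lemma and Slutsky's lemma give the
limit $\mathcal N(0,M\Gamma M')$. Finally, $MD$ is the identity, so $M$ has rank $d$ and
$M\Gamma M'$ is positive definite.
\end{proof}

\begin{remark}
The matrix $\Sigma=(D'VD)^{-1}D'V\Gamma VD\,(D'VD)^{-1}$ is the one found by \citet{LGS}. Their
middle factor is written with the square of the mixed derivative $\partial_1\partial_2G(p,p)$.
Differentiating $\partial_2G(p,p)=0$ in $p$ shows that this derivative equals
$-\partial_2^2G(p,p)$.
\end{remark}

\subsection{Proofs of Theorems~\ref{theo:mle} and~\ref{theo:wlse}}
\label{sec:deduction}

We apply Theorem~\ref{theo:main}. Observe that if $V$ is a multiple of $\Gamma^{-1}$, then
$\Sigma=(D'\Gamma^{-1}D)^{-1}=\fisher^{-1}(\theta_0)$.

\begin{proof}[Proof of Theorem~\ref{theo:mle}]
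We have $-L_N/N=\W_N$ for $w_N=a_N$ and $G(p,q)=-p\log q-(1-p)\log(1-q)$. The derivative
$\partial_2G(p,q)=(q-p)/\{q(1-q)\}$ has the sign of $q-p$, and
$\partial_2^2G(p,p)=1/\{p(1-p)\}$. Since $a_N\to a$ almost surely,
Assumption~\ref{hyp:contrast} holds, and $V=\Gamma^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:wlse}]
Take $G(p,q)=(p-q)^2$. Then Assumption~\ref{hyp:contrast} holds and $V=2\,\mathrm{diag}(w_0)$. By
Lemma~\ref{lem:clt}, almost surely, the weights $a_N/\{p_N(1-p_N)\}$ are finite for large $N$ and
tend to $a/\{f_0(1-f_0)\}$. For these weights, $V=2\Gamma^{-1}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:boundary}}
\label{sec:proof-boundary}

The matrix $D$ is injective, and $D\Pi(e)$ is the projection of $e$ on the closed convex cone $DT$
for the norm $\|\cdot\|_V$. Hence $\Pi$ is well defined, Lipschitz and positively homogeneous.

We go through the proof of Theorem~\ref{theo:main} again. The limit~\eqref{eq:zoom} is valid
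whenever $\theta_N\in\Theta$ for large $N$. By convexity, $\theta_0+r_Nt$ has this property for
each $t\in T_0$. So~\eqref{eq:ls} holds for $t\in T_0$, and by continuity for $t\in T$. Also
$u\in T$, because $u_N/r_N\in T_0$. Therefore $u=\Pi(e)$ for every limit point. The continuity and
homogeneity of $\Pi$ give $u_N-\Pi(e_N)=o(r_N)$, and $r_N=O(|e_N|)$ as before. Thus, almost
surely,
\[
\sqrt Nu_N=\Pi(\sqrt Ne_N)+o(\sqrt N|e_N|)\;,
\]
and we conclude by Lemma~\ref{lem:clt} and the continuity of $\Pi$. \qed

\subsection{Proof of Corollary~\ref{cor:ants}}
\label{sec:proof-ants}

The function~\eqref{eq:ants} is smooth in $\theta$, so only identifiability and the rank of $D$
are in question. Following \citet{LGS}, we use two states and a convexity inequality. For $i=1,2$,
the state $(i,0)$ belongs to $S$, and the log-odds of $f(\theta,i,0)$ is $y_i=\alpha\log(1+i/c)$.
Hence $y_2/y_1=\rho(1/c)$, where $\rho(x)=\log(1+2x)/\log(1+x)$.

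For $x>0$, the derivative of $\rho$ has the sign of $2\varphi(x)-\varphi(2x)$, with
$\varphi(x)=(1+x)\log(1+x)$. This is negative, since $\varphi$ is strictly convex and
$\varphi(0)=0$. So $\rho$ has a differentiable inverse, and
\[
c=\frac1{\rho^{-1}(y_2/y_1)}\;,\qquad\alpha=\frac{y_1}{\log(1+1/c)}\;.
\]
The map $\theta\mapsto f(\theta)$ thus has a differentiable left inverse. It is therefore
one-to-one, and $D$ has rank two by the chain rule. \qed

\begin{thebibliography}{99}

\bibitem[Anderson and Goodman(1957)]{AG}
Anderson, T.~W. and L.~A. Goodman (1957): ``Statistical inference about Markov chains,''
\emph{Ann. Math. Statist.}, 28, 89--110.

\bibitem[Billingsley(1961)]{Billingsley}
Billingsley, P. (1961): \emph{Statistical Inference for Markov Processes}, University of Chicago
Press.

\bibitem[Birch(1964)]{Birch}
Birch, M.~W. (1964): ``A new proof of the Pearson--Fisher theorem,'' \emph{Ann. Math. Statist.},
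35, 817--824.

\bibitem[Bonnans and Shapiro(2000)]{BS}
Bonnans, J.~F. and A. Shapiro (2000): \emph{Perturbation Analysis of Optimization Problems},
Springer.

\bibitem[Chernoff(1954)]{Chernoff}
Chernoff, H. (1954): ``On the distribution of the likelihood ratio,'' \emph{Ann. Math. Statist.},
25, 573--578.

\bibitem[Cox(1984)]{Cox}
Cox, C. (1984): ``An elementary introduction to maximum likelihood estimation for multinomial
models: Birch's theorem and the delta method,'' \emph{Amer. Statist.}, 38, 283--287.

\bibitem[Cram\'er(1946)]{Cramer}
Cram\'er, H. (1946): \emph{Mathematical Methods of Statistics}, Princeton University Press.

\bibitem[Deneubourg et~al.(1990)]{Deneubourg}
Deneubourg, J.-L., S. Aron, S. Goss, and J.~M. Pasteels (1990): ``The self-organizing exploratory
pattern of the Argentine ant,'' \emph{J. Insect Behav.}, 3, 159--168.

\bibitem[Geyer(1994)]{Geyer}
Geyer, C.~J. (1994): ``On the asymptotics of constrained $M$-estimation,'' \emph{Ann. Statist.},
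22, 1993--2010.

\bibitem[Le~Goff and Soulier(2014)]{LGS}
Le~Goff, L. and P. Soulier (2014): ``Parameter estimation of a two-colored urn model class,''
arXiv:1405.2322.

\bibitem[Newey and McFadden(1994)]{NM}
Newey, W.~K. and D. McFadden (1994): ``Large sample estimation and hypothesis testing,'' in
\emph{Handbook of Econometrics}, vol.~IV, Chapter~36, Elsevier.

\bibitem[Pakes and Pollard(1989)]{PP}
Pakes, A. and D. Pollard (1989): ``Simulation and the asymptotics of optimization estimators,''
\emph{Econometrica}, 57, 1027--1057.

\bibitem[P\'olya(1931)]{Polya}
P\'olya, G. (1931): ``Sur quelques points de la th\'eorie des probabilit\'es,''
\emph{Ann. Inst. H. Poincar\'e}, 1, 117--161.

\bibitem[van~der Vaart(1998)]{vdV}
van~der Vaart, A.~W. (1998): \emph{Asymptotic Statistics}, Cambridge University Press.

\end{thebibliography}
\end{document}
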